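# A Short Proof of Exponential Convergence under DoS Attacks and Output Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Wakaiki, Cetinkaya, and Ishii on quantized output feedback under Denial-of-Service (DoS) attacks. For an unstable, stabilizable, and detectable linear plant with a known initial state bound, the theorem gives conditions on the quantization level and on the average duration and frequency of DoS under which their encoding scheme achieves exponential convergence. First, we give a short proof, with unchanged hypotheses and constants and without auxiliary lemmas. Next, we show that the conditions are also necessary for this scheme when the duration and frequency bounds satisfy $0<\nu_f\le\min\{\nu_d,1-\nu_d\}$.

**Key words.** Networked control systems, quantized control, denial-of-service attacks.

## 1. Introduction

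A feedback loop closed over a digital network receives only finitely many bits at each time-step, and an attacker who jams the network can suppress even these. The first limitation is commonly handled by zooming quantizers [1]; see the survey [7]. The second, known as Denial-of-Service (DoS), is often modeled by bounds on the average duration and frequency of attacks [3]. The trade-off between data rate and resilience to DoS is studied in [4].

Wakaiki, Cetinkaya, and Ishii [11] treated both limitations for observer-based output feedback. Their coders multiply the quantization range by one of three factors, which apply during DoS, just after DoS, and in normal operation. Their main result [11, Theorem 3.4] gives conditions under which this scheme achieves exponential convergence from a known initial state bound.

The difficulty is to show that the output never leaves the quantization range. In normal operation the range shrinks at every step, whereas the norm of the estimation error may grow for a while, so the obvious induction fails. Following [12], the proof in [11] expands the error on each attack-free interval as a sum over past quantization errors, and matches this sum with a second expansion for the range. The whole argument takes five lemmas and a final estimate of the state. The later study [5] uses the same method and refers to [11] for the proof of its version of the theorem.

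In this paper, we first prove the theorem without either expansion. We strengthen the induction hypothesis instead: *after a successful transmission, the current range bounds the entire future free response of the error.* One triangle inequality propagates this statement, and the three factors of the scheme are the three cases of the induction. It then remains to count the factors and to note that the state estimate is the response of a stable system to a decaying input.

The idea of bounding the whole free response has earlier sources. It underlies the classical construction of a norm in which a stable matrix is a contraction [8]. Wakaiki [9] used this norm for quantized self-triggered control. The closest work is that of Liu, Wakaiki, Sun, Wang, and Chen [6], who applied it to the observer error in a self-triggered scheme and also extended that scheme to DoS. See [10] for an inductive analysis of infinite-dimensional systems with packet loss. These studies analyze other encoding schemes. Our observation is that imposing the stronger bound only after successful transmissions yields exactly the three-factor scheme of [11], with no loss in its constants.

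Next, we turn to the converse. Simulations in [11] suggest that the conditions of the theorem are close to tight in an example. We prove that they are necessary for this scheme whenever the duration and frequency bounds satisfy $0<\nu_f\le\min\{\nu_d,1-\nu_d\}$. We do not revisit the derivation of initial state bounds in [11, Section 4].

Section 2 describes the system and the attacks. Section 3 states the theorem, and its entire proof is in Section 3.4. Section 4 contains the converse, and Section 5 gives an example.

**Notation.** We write $\mathbb Z_+$ for the non-negative integers, $|\cdot|$ for the maximum norm on $\mathbb C^n$, and $\|\cdot\|$ for the induced matrix norm. A square matrix $P$ has spectral radius $\varrho(P)$ and is *Schur stable* if $\varrho(P)<1$. Results of [11] are numbered as in its arXiv version.

## 2. Networked control system and DoS attack

This section recalls the setting of [11].

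### 2.1. Networked control system

The plant is
$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}
$$
with state $x_k\in\mathbb R^{n_x}$, input $u_k\in\mathbb R^{n_u}$, and output $y_k\in\mathbb R^{n_y}$. The encoded output reaches the controller at time $k$ unless DoS occurs at $k$. Receipt is acknowledged at once, so both coders know when DoS has occurred. The input channel is ideal. As in [11], we assume throughout that the plant is unstable in the sense that $\varrho(A)\ge1$.

### 2.2. DoS attack

A *DoS interval* is a maximal set of consecutive attacked time-steps. Let $\Phi_d(k)$ count the attacked time-steps in $[0,k)$, and let $\Phi_f(k)$ count the DoS intervals that begin in $[0,k)$.

**Assumption 2.1 (Duration).** For some $\Pi_d\ge0$ and $\nu_d\in[0,1]$, we have $\Phi_d(k)\le\Pi_d+\nu_dk$ for all $k\in\mathbb Z_+$.

**Assumption 2.2 (Frequency).** For some $\Pi_f\ge0$ and $\nu_f\in[0,1/2]$, we have $\Phi_f(k)\le\Pi_f+\nu_fk$ for all $k\in\mathbb Z_+$.

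## 3. Exponential convergence under DoS

We now describe the controller and the coders of [11], and then state and prove the theorem. Two further assumptions are needed.

**Assumption 3.1 (Stabilizing gains).** The gains $K\in\mathbb R^{n_u\times n_x}$ and $L\in\mathbb R^{n_x\times n_y}$ make $F:=A-LC$ and $G:=A-BK$ Schur stable.

**Assumption 3.2 (Initial state bound).** The coders know a number $E_0>0$ with $|x_0|\le E_0$.

### 3.1. Observer-based controller

Let $q_k$ be the quantized value of $y_k$. The controller starts from $\hat x_0=0$ and is given by
$$
\hat x_{k+1}=A\hat x_k+Bu_k+d_k,\quad u_k=-K\hat x_k,\quad
d_k:=\begin{cases}0&\text{if DoS occurs at }k,\\ L(q_k-C\hat x_k)&\text{otherwise.}\end{cases} \tag{2}
$$
Hence the estimate $\hat x_k$ and the error $e_k:=x_k-\hat x_k$ obey
$$
\hat x_{k+1}=G\hat x_k+d_k, \tag{3}
$$
$$
e_{k+1}=\begin{cases}Ae_k&\text{if DoS occurs at }k,\\ Fe_k+L(y_k-q_k)&\text{otherwise.}\end{cases} \tag{4}
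$$

### 3.2. Encoding and decoding scheme

Fix a positive integer $N$ and any invertible $R\in\mathbb C^{n_x\times n_x}$, and put $c:=\|CR^{-1}\|$. At time $k$, the coders hold a number $E_{R,k}>0$, specified below. They divide the hypercube
$$
\{y\in\mathbb R^{n_y}:|y-C\hat x_k|\le cE_{R,k}\}
$$
into $N^{n_y}$ equal boxes, $N$ along each side. The value $q_k$ is the center of any box that contains $y_k$.

If $|Re_k|\le E_{R,k}$, then $y_k$ lies in the hypercube, because $y_k-C\hat x_k=CR^{-1}Re_k$. In that case $q_k$ is well defined, and
$$
|y_k-q_k|\le\frac cN E_{R,k},\qquad |d_k|\le c\|L\|E_{R,k}. \tag{5}
$$

### 3.3. Main result on exponential convergence

**Definition 3.3.** The closed loop achieves *exponential convergence* if there are $\Omega\ge1$ and $\gamma\in(0,1)$, not depending on $E_0$, such that $|x_0|\le E_0$ implies
$$
|x_k|,\ |\hat x_k|\le\Omega E_0\gamma^k\qquad\forall k\in\mathbb Z_+. \tag{6}
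$$

Take any $M_0\ge1$, $M\ge\|RL\|$, and $\rho\in(0,1)$ such that, for all $\ell\in\mathbb Z_+$,
$$
\|RF^\ell R^{-1}\|\le M_0\rho^\ell, \tag{7a}
$$
$$
\|RF^\ell L\|\le M\rho^\ell. \tag{7b}
$$
Put $\Delta:=Mc/N$ and
$$
\theta_a:=\|RAR^{-1}\|,\qquad\theta_0:=M_0\rho+\Delta,\qquad\theta:=\rho+\Delta.
$$
We call $k$ a *restart time* if $k=0$ or DoS occurs at $k-1$. The coders set $E_{R,0}:=\|R\|E_0$ and
$$
E_{R,k+1}:=\begin{cases}\theta_aE_{R,k}&\text{if DoS occurs at }k,\\ \theta_0E_{R,k}&\text{else if }k\text{ is a restart time},\\ \theta E_{R,k}&\text{otherwise.}\end{cases} \tag{8}
$$
To describe the decay rate, we define
$$
\lambda:=\theta\,(\theta_a/\theta)^{\nu_d}(\theta_0/\theta)^{\nu_f}. \tag{9}
$$

The following is [11, Theorem 3.4], with the rate made explicit.

**Theorem 3.4.** *Let $\varrho(A)\ge1$, let Assumptions 2.1, 2.2, 3.1, and 3.2 hold, and let*
$$
N>\frac{M\|CR^{-1}\|}{1-\rho}, \tag{10a}
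$$
$$
\nu_d<\frac{\log(1/\theta)}{\log(\theta_a/\theta)}-\frac{\log(\theta_0/\theta)}{\log(\theta_a/\theta)}\,\nu_f. \tag{10b}
$$
*Then the closed loop with the update rule (8) achieves exponential convergence. More precisely, $\lambda<1$, and every $\gamma\in[\lambda,1)$ with $\gamma>\varrho(A-BK)$ can be used in (6).*

### 3.4. Proof of Theorem 3.4

*Step 1: The output stays in the hypercube.* We show by induction on $k$ that
$$
|RF^\ell e_k|\le\rho^\ell E_{R,k}\qquad
\begin{cases}\text{for }\ell=0&\text{if }k\text{ is a restart time},\\ \text{for all }\ell\in\mathbb Z_+&\text{otherwise.}\end{cases} \tag{11}
$$
This holds at $k=0$, since $e_0=x_0$. Assume it at $k$. In particular $|Re_k|\le E_{R,k}$, so (5) applies.

If DoS occurs at $k$, then $k+1$ is a restart time, and $|Re_{k+1}|=|RAe_k|\le\theta_aE_{R,k}=E_{R,k+1}$.

If DoS does not occur at $k$, let $m:=M_0$ if $k$ is a restart time and $m:=1$ otherwise. Then $|RF^{\ell+1}e_k|\le m\rho^{\ell+1}E_{R,k}$ for all $\ell\in\mathbb Z_+$, by (7a) in the first case and by (11) in the second. Using (4), (5), (7b), and (8), we obtain
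$$
|RF^\ell e_{k+1}|\le|RF^{\ell+1}e_k|+\|RF^\ell L\|\,|y_k-q_k|\le\rho^\ell(m\rho+\Delta)E_{R,k}=\rho^\ell E_{R,k+1},
$$
which is (11) at $k+1$.

*Step 2: The hypercube shrinks.* Let $r(k)$ be the number of times in $[0,k)$ at which the second line of (8) is used. Then
$$
E_{R,k}=\theta^k(\theta_a/\theta)^{\Phi_d(k)}(\theta_0/\theta)^{r(k)}\|R\|E_0. \tag{12}
$$
Each such time other than $0$ directly follows the end of a DoS interval, so $r(k)\le\Phi_f(k)+1$.

Condition (10a) says that $\theta<1$. Hence $\theta_a\ge\varrho(A)>\theta$, and (10b) says that $\lambda<1$. Since also $\theta_0\ge\theta$, Assumptions 2.1 and 2.2 give
$$
E_{R,k}\le\Gamma E_0\lambda^k,\qquad\Gamma:=\|R\|(\theta_a/\theta)^{\Pi_d}(\theta_0/\theta)^{\Pi_f+1}. \tag{13}
$$

*Step 3: The estimate and the state converge.* Let $\gamma\in[\lambda,1)$ satisfy $\gamma>\varrho(G)$, so that $S:=\sum_{\ell\ge0}\gamma^{-\ell-1}\|G^\ell\|$ is finite. From $\hat x_0=0$, (3), (5), and (13),
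$$
|\hat x_k|\le\sum_{\ell=0}^{k-1}\|G^\ell\|\,|d_{k-1-\ell}|\le c\|L\|S\,\Gamma E_0\gamma^k.
$$
By Step 1, $|x_k|\le|\hat x_k|+\|R^{-1}\|E_{R,k}$. Thus (6) holds with $\Omega:=\Gamma\,(c\|L\|S+\|R^{-1}\|)\ge1$. ∎

**Remark 3.5 (Comparison with the original proof).** Step 1 replaces Lemmas 3.5–3.8 of [11]. Neither the error recursion nor the range recursion is solved in this step, and time is not split into intervals.

Step 2 is the counting argument of [11, Lemma 3.9]. Counting factors directly removes the need for the endpoints of the DoS intervals and for boundary cases.

Step 3 bounds the estimate rather than the state, so there is no initial-condition term. The recursion (3) was used in [12, Section 3] to choose quantization ranges for the input and the output estimate.

**Remark 3.6 (Relation to adapted norms).** At a time that is not a restart time, (11) bounds $e_k$ in the norm $v\mapsto\sup_{\ell\ge0}\rho^{-\ell}|RF^\ell v|$. For $R=I$, this is the norm of [9] as applied in [6]. The induction in [6, Lemma 3.2], which concerns the case without DoS, stays in this norm at all times. In our notation, it multiplies the initial range by $M_0$ and has $M_0\|L\|$ in place of $M$. To cover every $M$ allowed in Theorem 3.4 and the factor $\theta_0$, Step 1 uses (7b) directly and keeps only $\ell=0$ at restart times.

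**Remark 3.7 (Other schemes in [11]).** If $M_0=1$, then $\theta_0=\theta$, and the proof does not need Assumption 2.2. This is the situation of [11, Corollary 3.13].

For the quantizer centered at the origin, the stacked vector $z_k:=(x_k,e_k)$ satisfies $|z_0|\le E_0$ and $y_k=[\,C\ \ 0\,]z_k$. It also obeys (4), with $A$, $F$, and $L$ replaced by
$$
\begin{bmatrix}G&BK\\0&A\end{bmatrix},\qquad\begin{bmatrix}G&BK\\0&F\end{bmatrix},\qquad\begin{bmatrix}0\\L\end{bmatrix}.
$$
Steps 1 and 2, applied to $z_k$, therefore prove [11, Theorem 3.17].

## 4. Necessity of the conditions

This section is not needed for Theorem 3.4. In Step 3, the recursion (3) showed that the estimate decays if the quantization range does. We now use it in the other direction. If the estimate decays faster than the range, then the corrections $d_k$ eventually vanish, and finitely many corrections cannot stabilize the plant. The last point is a familiar obstruction in quantized control; cf. [2, 7].

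**Theorem 4.1.** *Let $\varrho(A)\ge1$, let Assumptions 3.1 and 3.2 hold, and let*
$$
0<\nu_f\le\min\{\nu_d,1-\nu_d\}.
$$
*There is an attack that satisfies Assumptions 2.1 and 2.2 with $\Pi_d=\Pi_f=0$ and has the following property. If the closed loop with the update rule (8) achieves exponential convergence with rate $\gamma$ under this attack, then $\gamma\ge\lambda$, and both (10a) and (10b) hold.*

*Proof.* We build the attack in rounds $j=1,2,\dots$. Put
$$
H_j:=\lfloor j(1-\nu_d)/\nu_f\rfloor,\qquad D_j:=\lfloor j\nu_d/\nu_f\rfloor.
$$
Round $j$ consists of $H_j-H_{j-1}\ge1$ attack-free steps followed by $D_j-D_{j-1}\ge1$ attacked steps. It ends at time $k=H_j+D_j=j/\nu_f+O(1)$, where $\Phi_d(k)=D_j$ and $\Phi_f(k)=r(k)=j$. The rounds have bounded length, so for all $k$,
$$
\Phi_d(k)=\nu_dk+O(1),\qquad\Phi_f(k)=\nu_fk+O(1),\qquad r(k)=\nu_fk+O(1). \tag{14}
$$
Since $\nu_d,\nu_f>0$, delaying the attack by a large enough fixed number of steps preserves (14) and gives $\Pi_d=\Pi_f=0$.

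Neither Step 1 nor the identity (12) uses (10a) or (10b). Hence the scheme is well defined, and (14) gives $E_{R,k}\ge\varepsilon E_0\lambda^k$ for some $\varepsilon>0$. Fix $E_0$. The sequence $E_{R,k}$ then does not depend on $x_0$.

Suppose that (6) holds for all $|x_0|\le E_0$, with $\gamma\in(0,1)$ and $\gamma<\lambda$. By (3),
$$
\frac{|d_k|}{E_{R,k}}=\frac{|\hat x_{k+1}-G\hat x_k|}{E_{R,k}}\le\frac{\Omega(1+\|G\|)}{\varepsilon}\Big(\frac\gamma\lambda\Big)^k.
$$
The vector $d_k/E_{R,k}$ is either $0$ or $cLs$, where $s$ is the center of one of the $N^{n_y}$ equal boxes of $[-1,1]^{n_y}$. It thus lies in a fixed finite set. Consequently, there is $T$, independent of $x_0$, such that $d_k=0$ for all $k\ge T$. As $x_0$ varies, only finitely many sequences $(d_k)$ can occur, and hence only finitely many input sequences $(u_k)$.

Because $\varrho(A)\ge1$, there is a coordinate vector $v$ with $A^kv\not\to0$. Two distinct initial states $tv$ and $t'v$ with $t,t'\in[0,E_0]$ receive the same input sequence. Their trajectories differ by $(t-t')A^kv$, so they cannot both tend to zero. This contradicts (6).

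We conclude that $\lambda\le\gamma<1$. In the expression
$$
\lambda=\theta^{1-\nu_d-\nu_f}\,\theta_a^{\nu_d}\,\theta_0^{\nu_f},
$$
the exponents are non-negative, $\theta_a\ge1$, and $\theta_0\ge\theta$. Therefore $\theta<1$, which is (10a). The inequality $\lambda<1$ is then (10b). ∎

**Remark 4.2.** Every attack satisfies $\Phi_f(k)\le\min\{\Phi_d(k),\,k-\Phi_d(k)+1\}$. The upper bound on $\nu_f$ in Theorem 4.1 is therefore needed for one attack to attain both averages. The theorem concerns only the scheme (8), and other coders may tolerate more DoS.

## 5. Numerical example

Consider the double integrator with deadbeat gains,
$$
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad K=\begin{bmatrix}1&2\end{bmatrix},\quad L=\begin{bmatrix}2\\1\end{bmatrix}.
$$
Here $F^2=G^2=0$, $\|F\|=\|L\|=2$, and $\|FL\|=1$. We may take $R=I$, $\rho=1/2$, $M_0=4$, and $M=2$. For $N=8$, this gives $\theta_a=2$, $\theta_0=9/4$, and $\theta=3/4$.

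Since $\|F\|>\theta$, the one-step norm estimate from (4) does not propagate the bound $|e_k|\le E_{R,k}$. The hypothesis (11) adds just one inequality, $|Fe_k|\le E_{R,k}/2$, and this closes the induction.

Now let $p\ge2$, and let DoS occur at $k=p-1,2p-1,\dots$. This is the attack of Theorem 4.1 for $\nu_d=\nu_f=1/p$, with no delay needed. We have $\lambda^p=8(3/4)^p$, which equals $2187/2048$ for $p=7$ and $6561/8192$ for $p=8$. By Theorems 3.4 and 4.1, exponential convergence is achieved if and only if $p\ge8$. For $p=8$, the smallest possible rate in (6) is $\lambda\approx0.973$.

## 6. Conclusion

We proved the exponential convergence theorem of [11] in its original generality, by an induction that bounds the free response of the estimation error after each successful transmission. We also showed that, for $0<\nu_f\le\min\{\nu_d,1-\nu_d\}$, its conditions are necessary for the scheme (8). In that range, tolerating more DoS requires changing the scheme or its design parameters.
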